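\documentclass{svproc}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}\def\Fcal{\mathcal{F}}\def\Ccal{\mathcal{C}}
\def\Lcal{\mathcal{L}}\def\Ecal{\mathcal{E}}
\def\cube{[0,1]^d}\def\data{Y^{(n)},X^{(n)}}

\begin{document}
\mainmatter
\title{Adaptive Bayesian inference with gated Besov-Laplace priors for classification surfaces that reach zero and one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Gated Besov-Laplace priors for binary classification}
\institute{}
\maketitle

\begin{abstract}
The known posterior contraction rates for Besov-Laplace priors in binary classification require the probability of success to stay away from zero and one. We remove this requirement. We combine independent rescaled Besov-Laplace functions through a random partition of the covariate space, and prove that the posterior contracts in $L^2$ at the minimax rate $n^{-\alpha/(2\alpha+d)}$, with no logarithmic loss, uniformly over all $[0,1]$-valued functions in a ball of $B^\alpha_{11}$, $\alpha>d$. The prior does not depend on $\alpha$, and the covariate distribution is arbitrary. Where the labels are nearly deterministic, the rate is faster. We also show that the usual logistic Besov-Laplace prior has to be modified: for $\alpha>2$, it misses the minimax rate by a power of $n$ at a linear ground truth.
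\end{abstract}

\section{Introduction}

In binary classification, one observes independent pairs $(Y_i,X_i)\in\{0,1\}\times\cube$ and estimates the surface $f_0(x)=P(Y=1|X=x)$. We are concerned with surfaces that have two features. They may be spatially inhomogeneous, as described by the Besov spaces $B^\alpha_{11}$. They may also take the values $0$ and $1$, as happens whenever some covariate values determine the label.

The first feature is well understood. The Besov-Laplace priors of Lassas et al.~\cite{LSS09} are optimal over $B^\alpha_{11}$ in several models, while Gaussian priors are not \cite{ADH21,AW24,G23}; see \cite{AS24,ACE26} for adaptation. For classification, Giordano \cite[Theorem 1]{G25} proved that a rescaled Besov-Laplace prior with the logistic link contracts in $L^2$ at the minimax rate $n^{-\alpha/(2\alpha+d)}$ when $\alpha>d$ is known. Dolmeta and Giordano \cite[Theorem 2.3]{DG25} then obtained this rate in $L^1$ for unknown $\alpha$.

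Both results exclude the second feature, as does the theory for Gaussian priors in \cite{vdVvZ08}, because they rely on the logit of $f_0$ being bounded. The case of a spatially inhomogeneous surface that may vanish is raised in \cite[Section 3]{G25} and stated as an open question in \cite[Remark 2.4]{DG25}. Probabilities near $0$ and $1$ have been treated for neural network estimators, in Kullback-Leibler and Hellinger losses \cite{BSH22,ZSZ24,YT24}. Over the full class, the minimax rates in these losses are polynomially slower than in $L^2$. Hence the usual route through Hellinger contraction \cite{GvdV17} cannot deliver the optimal $L^2$-rate, whatever the prior.

Our main result, Theorem \ref{Theo:Main}, answers the question. It gives the $L^2$-rate of \cite{G25} with no positivity assumption, no knowledge of $\alpha$ and no condition on the covariate distribution. The prior is a mixture of experts \cite{JJNH91}. A random `gate' selects the order of magnitude of the odds at each point, and for each order of magnitude a separate Besov-Laplace function supplies the value of the surface. Proposition \ref{Prop:Lower} shows that the prior of \cite{G25} does not attain this rate on the full class when $\alpha>2$.

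The proof compares each gate with a repaired one. The repair leaves untouched the region where both the ground truth and the prior draw are close to the same endpoint of $[0,1]$, so that the very large contribution of the extreme probabilities cancels from the posterior odds. Direct comparisons of posterior masses were used to go beyond testing distances by Hoffmann et al.~\cite{HRS15}. We also use code-length penalties \cite{BC91}, Walker's martingale argument \cite{W04,WLP07}, and the projection inequality for convex misspecified models \cite{KvdV06}. The results are stated in Section \ref{Sec:Main}, discussed in Section \ref{Sec:Disc} and proved in Section \ref{Sec:Proofs}.

\section{Binary classification with gated Besov-Laplace priors}

\subsection{Preliminaries and notation}

Fix an integer $\kappa>d$, as large as desired, and a $\kappa$-regular boundary-corrected orthonormal wavelet basis $\{\psi_{lr}\}$ of $L^2(\cube)$, with $O(2^{ld})$ elements at level $l\ge1$; see \cite[Chapter 4.3]{GN16}. We use the following properties. The supports at level $l$ have diameter $O(2^{-l})$, and a bounded number of them meet any ball of radius $2^{-l}$. Derivatives of $\psi_{lr}$ of order $k\le\kappa$ are $O(2^{l(k+d/2)})$. Except at finitely many levels, $\psi_{lr}$ is orthogonal to the polynomials of degree less than $\kappa$.

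Writing $g_{lr}$ for the wavelet coefficients of $g$, set
$$
\|g\|_{B^\alpha_{11}}:=\sum_{l}2^{l(\alpha-d/2)}\sum_r|g_{lr}|,\qquad
\Fcal(\alpha,R):=\{g:\|g\|_{B^\alpha_{11}}\le R,\ 0\le g\le1\}.
$$
We always take $d<\alpha<\kappa$, and identify these functions with their continuous versions. Let $H(z):=e^z/(1+e^z)$. For $a,b\in[0,1]$, let $p_b(1):=b$, $p_b(0):=1-b$, and
$$
h(a,b):=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2\le2|a-b|.
$$
Positive constants $c,C$, and those implied by $\lesssim,\gtrsim,\simeq$, depend only on $\alpha,R,d$ and the basis. So does the meaning of `$n$ large'.

\subsection{Likelihood, prior and posterior}\label{Sec:Prior}

The data $(\data)$ are $n$ independent pairs with $X_k\sim\mu$ and $Y_k|X_k\sim\text{Bernoulli}(f_0(X_k))$, where $\mu$ is any Borel probability measure on $\cube$. We write $E^{(n)}_{f_0}$ for the corresponding expectation and $L_n(f):=\prod_{k}p_{f(X_k)}(Y_k)$ for the likelihood. Put $J:=\lceil\log n\rceil$.

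\paragraph{The experts.} For $N\ge1$ and $s>d$, let
\begin{equation}\label{Eq:W}
W_{N,s}:=N^{-\frac{d}{2s+d}}\sum_{l,r}2^{-l(s-d/2)}W_{lr}\psi_{lr},
\end{equation}
where the $W_{lr}$ are independent with density $e^{-|z|}/2$. The prior of \cite{G25} is the law of $H\circ W_{n,\alpha}$. Let $\Lambda_N$ be the law of $W_{N,s}$ when $s$ is drawn from the density proportional to $\exp(-N^{d/(2s+d)})$ on $(d,\kappa]$. This type of hyper-prior comes from \cite{LvdV07,G23,DG25}. For integers $|i|\le J$, draw independently
$$
w_i\sim\Lambda_{N_i},\qquad N_i:=ne^{|i|}.
$$
Expert $i$ is responsible for the window $I_i:=[H(i-1),H(i+1)]$, and $\Phi_i:\R\to I_i$ denotes the nearest-point projection. On $I_i$ the Fisher information of a Bernoulli variable is of order $e^{|i|}$, so $N_i$ is the effective sample size there.

\paragraph{The gate.} An \emph{atom} is an inequality $P(x)\ge0$, where $P$ is a polynomial of degree less than $\kappa$ with integer coefficients in $[-e^{J^2},e^{J^2}]$. A \emph{formula} $F$ is a finite ordered binary tree with atoms at its leaves and $\cup$ or $\cap$ at each internal node. It defines a set $S(F)\subseteq\cube$. Its \emph{code length} $K(F)$ is $J^3$ times its number of leaves. There are at most $e^{CJ^2k}$ formulas with $k$ leaves. Hence for $n$ large, as we assume from now on,
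\begin{equation}\label{Eq:Kraft}
\sum_Fe^{-K(F)}\le n^{-2}.
\end{equation}

A \emph{gate} is a list $G=(F_i)_{-J<i\le J}$ of formulas whose sets $S_i:=S(F_i)$ satisfy $S_{i+1}\subseteq S_i$. We draw $G$, independently of the experts, with probability proportional to $\exp(-J\sum_iK(F_i))$. Let $F_{-J}$ and $F_{J+1}$ be fixed atoms with $S_{-J}=\cube$ and $S_{J+1}=\emptyset$. The regions $A_i:=S_i\setminus S_{i+1}$, $|i|\le J$, partition the cube, and we write $\gamma(x):=i$ for $x\in A_i$.

\paragraph{The prior and the posterior.} The \emph{gated Besov-Laplace prior} $\Pi_n$ is the law of
\begin{equation}\label{Eq:Prior}
f(x):=\Phi_i(w_i(x)),\qquad x\in A_i,\quad|i|\le J.
\end{equation}
It does not depend on $\alpha$, $R$ or $\mu$. The posterior is given by Bayes' formula, $d\Pi_n(f|\data)\propto L_n(f)\,d\Pi_n(f)$. We use the same symbols for the prior and posterior laws of $(G,(w_i)_i)$.

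\section{Main results}\label{Sec:Main}

\begin{theorem}\label{Theo:Main}
Let $\Pi_n$ be the prior \eqref{Eq:Prior}. For every $\alpha\in(d,\kappa)$ and $R>0$ there are $M$ and $n_0$ such that, for all $n\ge n_0$, all covariate distributions $\mu$ and all $f_0\in\Fcal(\alpha,R)$,
$$
E^{(n)}_{f_0}\Pi_n\Big(f:\|f-f_0\|_{L^2(\mu)}>Mn^{-\frac{\alpha}{2\alpha+d}}\Big|\data\Big)\le\frac1n.
$$
\end{theorem}

If $\mu$ has a density bounded above and below, as in \cite{G25,DG25}, the loss is equivalent to the $L^2$-distance and dominates the $L^1$-distance. The rate is then minimax-optimal, already among surfaces bounded away from $0$ and $1$; see e.g.~\cite{Y99}. Nothing is assumed about the sets $\{f_0=0\}$ and $\{f_0=1\}$, or about the behaviour of $f_0$ near them. The restriction $\alpha<\kappa$ is the usual one for wavelet priors, and is also in force in \cite{G25,DG25}.

The next result shows that the positivity assumption cannot simply be deleted from \cite[Theorem 1]{G25}.

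\begin{proposition}\label{Prop:Lower}
Let $\alpha\in(d,\kappa)$, let $\Pi_n^{\rm logit}$ be the law of $H\circ W_{n,\alpha}$, let $\mu$ be uniform and let $f_0(x)=x_1/2$. Then, for some $c>0$, as $n\to\infty$,
$$
E^{(n)}_{f_0}\Pi^{\rm logit}_n\Big(f:\|f-f_0\|_2\le c\,n^{-\frac{\alpha}{2\alpha+d}\cdot\frac3{\alpha+1}}\Big|\data\Big)\to0.
$$
\end{proposition}

For $\alpha>2$, and so always when $d\ge2$, this is polynomially slower than the minimax rate. By symmetry the same holds for $f_0(x)=1-x_1/2$. The hypothesis $\inf f_0>0$ in \cite{G25} must therefore be read together with $\sup f_0<1$, which the proof there uses.

Theorem \ref{Theo:Main} is the case $t=1$ of a finer statement, which shows that the gated posterior is more accurate near $0$ and $1$ than elsewhere. Put
$$
\eta_n:=n^{-\frac{\alpha}{\alpha+d}}(\log n)^{10\alpha/d}.
$$

\begin{theorem}\label{Theo:Fine}
In the setting of Theorem \ref{Theo:Main}, $M$ and $n_0$ can be chosen so that the following hold outside a set of expected posterior probability at most $1/n$. Simultaneously for all $t\in(0,1]$,
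$$
\|\min(f,t)-\min(f_0,t)\|_{L^2(\mu)}\le M\big\{(t/n)^{\frac{\alpha}{2\alpha+d}}+\eta_n\big\},
$$
and the same is true for $1-f$ and $1-f_0$. Moreover, $\int h(f,f_0)\,d\mu\le M\eta_n$.
\end{theorem}

Rates of this form were found by Patschkowski and Rohde \cite{PR16} for pointwise estimation of small densities. The Hellinger bound is optimal up to the logarithm, by a standard argument (cf.~\cite{ZSZ24,YT24}). Indeed, take $\mu$ uniform and place $m\simeq n^{d/(\alpha+d)}$ disjoint bumps of height $cm^{-\alpha/d}$ on a zero background. Each produces a bounded expected number of successes, so Assouad's lemma bounds the squared Hellinger risk below by $cn^{-\alpha/(\alpha+d)}$.

Finally, let $\bar f_n(x):=\int f(x)\,d\Pi_n(f|\data)$ be the posterior mean.

\begin{corollary}\label{Cor:Mean}
For every $\alpha\in(d,\kappa)$ and $R>0$,
$$
\sup_\mu\sup_{f_0\in\Fcal(\alpha,R)}E^{(n)}_{f_0}\|\bar f_n-f_0\|^2_{L^2(\mu)}\lesssim n^{-\frac{2\alpha}{2\alpha+d}}.
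$$
\end{corollary}

\section{Discussion}\label{Sec:Disc}

A single posterior built from Besov-Laplace functions recovers every surface in $B^\alpha_{11}$ at the minimax rate, adaptively, whether or not the labels are deterministic somewhere. Each ingredient of the prior has a specific role. The experts approximate $f_0$ itself, whose logit may be singular. Their independence prevents the highly informative observations near $0$ and $1$ from distorting the fit elsewhere. The gate only has to locate the odds within a constant factor. This is so much cheaper than estimating $f_0$ that the logarithms in its prior do not reach the rate.

The proof uses the experts only through Lemma \ref{Lem:Experts}. It therefore applies to any priors with the two properties stated there, including the non-hierarchical choice $w_i=W_{N_i,\alpha}$.

Like those of \cite{G25,DG25}, our prior depends on $n$ and our results require $\alpha>d$. The gate was designed for the asymptotic analysis. We have not optimised its constants, and we make no claim about the cost of posterior sampling. It would be interesting to know whether a computationally simpler gate gives the same guarantees.

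\section{Proofs}\label{Sec:Proofs}

\subsection{Proof of Theorems \ref{Theo:Main} and \ref{Theo:Fine}}

Fix $f_0\in\Fcal(\alpha,R)$ and $\mu$, and write $E=E^{(n)}_{f_0}$. We start with two lemmas. The first is a variant of the prior mass and complexity bounds in \cite{ADH21,G23}.

\begin{lemma}\label{Lem:Experts}
Fix $\tau>0$. For $N$ large and $D:=N^{d/(2\alpha+d)}$, the following hold.
\begin{enumerate}
\item[(a)] $\Lambda_N(w:\|w-f_0\|_\infty^2\le CD/N)\ge e^{-CD}$.
\item[(b)] $\Lambda_N=\Lambda'+\Lambda''$, where $\Lambda''$ has mass at most $e^{-\tau D}$, and $\Lambda'$ is carried by countably many disjoint sets $\Ccal$ of squared sup-norm diameter at most $C_\tau D/N$, with $\sum_\Ccal\Lambda'(\Ccal)^{1/2}\le e^{C_\tau D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $L_s$ by $2^{L_s}=N^{1/(2s+d)}$. The level-$l$ coefficients of $W_{N,s}$ have scale $\sigma_l(s)=N^{-1/2}2^{(L_s-l)(s-d/2)}$. Let $\beta:=(\alpha-d)/4$ and, for real $L\ge1$,
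$$
\delta_l:=N^{-1/2}2^{-(l-L)_+(d/2+\beta)},\qquad
x_l:=\begin{cases}2^{-(L-l)\kappa},&l\le L,\\2^{(l-L)\beta},&l>L.\end{cases}
$$
Summing separately over $l\le L$ and $l>L$ gives
\begin{equation}\label{Eq:Sums}
\sum_l2^{ld/2}\delta_l\lesssim(2^{Ld}/N)^{1/2},\qquad
\sum_l2^{ld}\log\frac1{1-e^{-x_l/4}}\lesssim2^{Ld}.
\end{equation}
For a finitely supported integer array $z$, let $\Ccal_z$ be the set of continuous $w$ with $w_{lr}/\delta_l\in[z_{lr}-\frac12,z_{lr}+\frac12)$ for all $l,r$. By \eqref{Eq:Sums}, its squared diameter is $O(2^{Ld}/N)$.

Suppose that $d+2\beta\le s\le\kappa$ and $L_s\le L$. Then $\delta_l/\sigma_l(s)\ge x_l$ for all $l$. By the Borel-Cantelli lemma, $W_{N,s}$ lies almost surely in some $\Ccal_z$. Moreover,
\begin{equation}\label{Eq:Cells}
\begin{split}
P(W_{N,s}\in\Ccal_0)&\ge\prod_{l,r}(1-e^{-x_l/2})\ge e^{-C2^{Ld}},\\
P(W_{N,s}\in\Ccal_z)&\le\prod_{l,r}e^{-|z_{lr}|x_l/2}.
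\end{split}
\end{equation}

For (a), take $s\in[\alpha-1/\log N,\alpha]$ and $L=L_s$, so that $2^{Ld}\le eD$. By the form of the Laplace density, translating $\Ccal_0$ by $f_0$ multiplies its probability by at least $\exp(-2^{Ld}\|f_0\|_{B^s_{11}})\ge e^{-eRD}$. The unnormalised hyper-prior gives mass at least $e^{-3D}$ to these $s$, and has total mass at most $\kappa$. This proves (a).

For (b), define $L$ by $2^{Ld}=(\tau+4)D$. Let $\Lambda''$ be the part of the mixture with $L_s>L$. Its mass is at most $\kappa e^{3D}e^{-(\tau+4)D}\le e^{-\tau D}$. All other $s$ exceed $d+2\beta$ for $N$ large. So by \eqref{Eq:Cells} and \eqref{Eq:Sums},
$$
\sum_z\Lambda'(\Ccal_z)^{1/2}\le\prod_{l,r}\frac{1+e^{-x_l/4}}{1-e^{-x_l/4}}\le\prod_{l,r}(1-e^{-x_l/4})^{-2}\le e^{C2^{Ld}}.
$$
This proves (b).\qed
\end{proof}

The second lemma uses the adaptive partitions of Birman and Solomyak \cite{BS67}.

\begin{lemma}\label{Lem:Sets}
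For $-J<i\le J$ there is a formula $F_i^*$ with $K(F_i^*)\lesssim J^3e^{|i|d/\alpha}$ whose set $S_i^*$ satisfies
\begin{equation}\label{Eq:Ideal}
\{f_0\ge H(i)\}\subseteq S_i^*\subseteq\{f_0>H(i-1)\}.
\end{equation}
In particular, $S^*_{i+1}\subseteq S_i^*$.
\end{lemma}

\begin{proof}
For a closed dyadic cube $Q$, let $\omega_Q(g)$ be the uniform distance on $Q$ from $g$ to the polynomials of degree less than $\kappa$. Consider cubes of side $2^{-m}$. A wavelet of level $l\le m$ meets $O(2^{(m-l)d})$ of them, and $\omega_Q(\psi_{lr})\lesssim2^{ld/2-(m-l)\kappa}$ by Taylor's theorem. A wavelet of level $l>m$ meets $O(1)$ of them, and $\omega_Q(\psi_{lr})\lesssim2^{ld/2}$. Since $d<\alpha<\kappa$, it follows that
\begin{equation}\label{Eq:Osc}
\sum_{Q\text{ of side }2^{-m}}\omega_Q(g)\lesssim2^{-m(\alpha-d)}\|g\|_{B^\alpha_{11}}.
\end{equation}

Put $\delta:=e^{-|i|}/50\gtrsim1/n$. Starting from $\cube$, subdivide every cube with $\omega_Q(f_0)>\delta$. By \eqref{Eq:Osc}, this ends with cubes of side at least $n^{-C}$, whose number is at most a constant times
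$$
\sum_{m\ge0}\min\{2^{md},2^{-m(\alpha-d)}/\delta\}\lesssim\delta^{-d/\alpha}.
$$
On each final cube $Q$, choose a polynomial $P_Q$ within $\delta$ of $f_0$. It is bounded by $2$ on $Q$, so its coefficients are at most $n^C$ in absolute value. Round the coefficients of $n^2(P_Q-H(i-\frac12))$ to integers, obtaining $\tilde P_Q$. For $n$ large, $\tilde P_Q\ge0$ is an atom, and $n^{-2}\tilde P_Q$ is within $2\delta$ of $f_0-H(i-\frac12)$ on $Q$.

Let $S_i^*:=\bigcup_Q(Q\cap\{\tilde P_Q\ge0\})$, which takes $2d+1$ atoms per cube. As $H'(z)\ge e^{-|z|}/4$, both $H(i)$ and $H(i-1)$ are further than $2\delta$ from $H(i-\frac12)$. This gives \eqref{Eq:Ideal}.\qed
\end{proof}

We also need some facts on Bernoulli laws. Let $E_a$ denote expectation under $Y\sim\text{Bernoulli}(a)$, $a\in[0,1]$. For $b,b_0\in(0,1)$,
\begin{equation}\label{Eq:Ratio}
E_a\frac{p_b}{p_{b_0}}=1+\frac{(a-b_0)(b-b_0)}{b_0(1-b_0)}.
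\end{equation}
If $b_0$ lies between $a$ and $b$, endpoints included, then
\begin{equation}\label{Eq:Proj}
E_a\frac{p_b}{p_{b_0}}\le1,\qquad E_a\sqrt{\frac{p_b}{p_{b_0}}}\le1-\frac{h(b,b_0)}2.
\end{equation}
The second bound holds because its left side is affine in $a$, with slope of the sign of $b-b_0$, and there is equality at $a=b_0$. In particular, \eqref{Eq:Proj} applies when $b\in I_i$ and $b_0=\Phi_i(a)$. Lastly,
\begin{equation}\label{Eq:Window}
b(1-b)\simeq e^{-|i|},\qquad h(b,b_0)\simeq e^{|i|}(b-b_0)^2,\qquad b,b_0\in I_i.
\end{equation}

Set
$$
D_i:=N_i^{\frac d{2\alpha+d}}\quad(|i|\le J),\qquad\Delta_j:=D_j+J^5e^{jd/\alpha}\quad(0\le j<J).
$$
Then $\sum_{|i|\le j+5}D_i\lesssim D_j$ and $\Delta_{j+1}\le e\Delta_j$. Here and below, the index $i$ of an expert is restricted to $|i|\le J$.

\paragraph{Step 1: marginal likelihoods of the experts.} For a Borel set $A$, let
$$
\Lcal_{i,A}(w):=\prod_{k:X_k\in A}\frac{p_{\Phi_i(w(X_k))}(Y_k)}{p_{\Phi_i(f_0(X_k))}(Y_k)},\qquad
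R_i(A):=\int\Lcal_{i,A}\,d\Lambda_{N_i}.
$$
By \eqref{Eq:Proj}, $E\Lcal_{i,A}(w)\le1$, so $ER_i(A)\le1$.

For the reciprocal, let $a=f_0(x)$, $b_0=\Phi_i(a)$ and $b=\Phi_i(w(x))$. Then $|b-b_0|\le|w(x)-a|$. If $b\ne b_0$, then also $|b-a|\le|w(x)-a|$: either $a=b_0$, or $a\notin I_i$ and $b$ lies between $a$ and $w(x)$. Using \eqref{Eq:Ratio} with $b$ and $b_0$ exchanged, and \eqref{Eq:Window}, we get
$$
E\Lcal_{i,A}(w)^{-1}\le\exp(CN_i\|w-f_0\|_\infty^2).
$$
If $B$ is the ball in Lemma \ref{Lem:Experts}(a), Jensen's inequality now gives
$$
ER_i(A)^{-1}\le\Lambda_{N_i}(B)^{-2}\int_BE\Lcal_{i,A}^{-1}\,d\Lambda_{N_i}\le e^{C_1D_i}.
$$
By Markov's inequality and \eqref{Eq:Kraft}, outside an event of probability $O(Jn^{-2})$,
\begin{equation}\label{Eq:R}
\big|\log R_i\big(S(F)\setminus S(F')\big)\big|\le C_1D_i+K(F)+K(F')
\end{equation}
for all $i$ and all formulas $F,F'$.

\paragraph{Step 2: repairing a gate.} For a gate $G$ and $0\le j<J$, put
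$$
K_j(G):=\sum_{i=-j}^{j+1}K(F_i),\qquad
\Omega_j:=(S_{-j}\cup S^*_{-j})\setminus(S_{j+1}\cap S^*_{j+1}),
$$
and let $K_j:=K_{J-1}$ for $j\ge J$. Define the repaired gate $G^j=(F_i')_{-J<i\le J}$ by
$$
F_i':=\begin{cases}F_i\cup F^*_{-j},&i<-j,\\F_i^*,&-j\le i\le j+1,\\F_i\cap F^*_{j+1},&i>j+1.\end{cases}
$$
Its sets are nested, so it is a gate. Code lengths add under $\cup$ and $\cap$, so Lemma \ref{Lem:Sets} gives
\begin{equation}\label{Eq:Cost}
\begin{split}
K_{J-1}(G^j)&\le K_{J-1}(G)-K_j(G)+CJ^4e^{jd/\alpha},\\
K_{j+5}(G^j)&\le K_{j+5}(G)+CJ^4e^{jd/\alpha}.
\end{split}
\end{equation}

Let $A_i'$ and $\gamma'$ be the regions and labels of $G^j$. Then $\gamma'=\min(\gamma,-j-1)$ off $S^*_{-j}$, $\gamma'=\max(\gamma,j+1)$ on $S^*_{j+1}$, and $\gamma'=i$ on $S_i^*\setminus S^*_{i+1}$ for $|i|\le j$. With \eqref{Eq:Ideal}, this has two consequences.
\begin{itemize}
\item Off $\Omega_j$, we have $\gamma'=\gamma$.
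\item On $\Omega_j$, we have $|\gamma'|\le j+1$, and $b_0(x):=\Phi_{\gamma'(x)}(f_0(x))$ is the projection of $f_0(x)$ onto $[H(-j-2),H(j+2)]$.
\end{itemize}

For $x\in\Omega_j$, write $a=f_0(x)$, $b=\Phi_{\gamma(x)}(a)$ and $\bar b=H(-j-5)$. Define an envelope $\bar p_x$ and a misfit $q_j(x)$ by
$$
\big(\bar p_x(1),\bar p_x(0),q_j(x)\big):=
\begin{cases}
(b,\ 1-b,\ h(a,b)),&|\gamma(x)|\le j+5,\\
(\bar b,\ 1,\ 2a),&\gamma(x)\le-j-6,\\
(1,\ \bar b,\ 2(1-a)),&\gamma(x)\ge j+6.
\end{cases}
$$
In the last two cases, $p_u\le\bar p_x$ for every $u\in I_{\gamma(x)}$. We claim that
\begin{equation}\label{Eq:Drift}
E_a\sqrt{\bar p_x/p_{b_0}}\le1-q_j(x)/48,\qquad x\in\Omega_j.
\end{equation}

First let $|\gamma(x)|\le j+5$. If $b_0=a$, the claim follows from \eqref{Eq:Proj}. If $a<b_0=H(-j-2)$, then $x\notin S^*_{-j}$, so $x\in S_{-j}$ and $b\ge H(-j-1)\ge2b_0$. Thus $b_0$ lies between $a$ and $b$, and $h(b,b_0)\ge b/12\ge h(a,b)/24$. Again \eqref{Eq:Proj} gives the claim. The case $a>b_0$ is symmetric.

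Next let $\gamma(x)\le-j-6$. Then $x\in S^*_{-j}$, so $a>H(-j-1)\ge16\bar b$. Hence $b_0=\min(a,H(j+2))$ satisfies $b_0\ge16\bar b$ and $a/2\le b_0\le a$. For fixed $b_0$, the left side of \eqref{Eq:Drift} decreases in $a$. It is therefore at most
$$
\sqrt{b_0\bar b}+\sqrt{1-b_0}\le1-b_0/4\le1-q_j(x)/16.
$$
The case $\gamma(x)\ge j+6$ is symmetric, and \eqref{Eq:Drift} is proved.

Now set
$$
m_j(G):=n\int_{\Omega_j}q_j\,d\mu,\qquad
U_j(G):=\prod_{k:X_k\in\Omega_j}\frac{\bar p_{X_k}(Y_k)}{p_{b_0(X_k)}(Y_k)}.
$$
By \eqref{Eq:Drift}, $EU_j(G)^{1/2}\le e^{-m_j(G)/48}$. Both $m_j(G)$ and $U_j(G)$ depend on $G$ only through the formulas counted in $K_{j+5}(G)$. Apply Markov's inequality and sum over these formulas using \eqref{Eq:Kraft}. Outside an event of probability $Jn^{-2}$,
\begin{equation}\label{Eq:U}
\log U_j(G)\le-m_j(G)/24+2K_{j+5}(G)\qquad\text{for all $j$ and $G$.}
\end{equation}

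\paragraph{Step 3: the posterior of the gate.} Since the experts are independent, the marginal likelihood of $G$ is $Z(G)=\prod_iZ_i(A_i)$, where
$$
Z_i(A):=\int\prod_{k:X_k\in A}p_{\Phi_i(w(X_k))}(Y_k)\,d\Lambda_{N_i}(w).
$$
For $|i|\ge j+6$ we have $A_i'=A_i\setminus\Omega_j$, and the envelope property gives
$$
Z_i(A_i)\le Z_i(A_i')\prod_{k:X_k\in A_i\cap\Omega_j}\bar p_{X_k}(Y_k).
$$
For $|i|\le j+5$, write $Z_i(A)=R_i(A)\prod_{k:X_k\in A}p_{\Phi_i(f_0(X_k))}(Y_k)$. In these products, the factors with $X_k\notin\Omega_j$ are the same for $G$ and $G^j$. Therefore
$$
\frac{Z(G)}{Z(G^j)}\le U_j(G)\prod_{|i|\le j+5}\frac{R_i(A_i)}{R_i(A_i')}.
$$
The experts with $|i|>j+5$ have dropped out. Put $\Ecal_j(G):=JK_j(G)+m_j(G)/24$. When \eqref{Eq:R} and \eqref{Eq:U} hold, the last display and \eqref{Eq:Cost} yield, for all $G$ and $j$,
\begin{equation}\label{Eq:Odds}
\log\frac{\Pi_n(G|\data)}{\Pi_n(G^j|\data)}\le-\Ecal_j(G)+6K_{j+5}(G)+C_2\Delta_j.
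\end{equation}

Call $G$ \emph{good} if $\Ecal_j(G)\le2(C_2+1)\Delta_j$ for all $0\le j<J$. If $G$ is not good, let $j=j(G)$ maximise $\Ecal_j(G)/\Delta_j$. With $j':=\min(j+5,J-1)$,
$$
JK_{j+5}(G)\le\Ecal_{j'}(G)\le\frac{\Delta_{j'}}{\Delta_j}\Ecal_j(G)\le e^5\Ecal_j(G).
$$
So $7K_{j+5}(G)\le\Ecal_j(G)/2$ for $n$ large, and the right side of \eqref{Eq:Odds} is at most $-K_j(G)-\Delta_j$.

For fixed $j$, the gate $G$ is determined by $G^j$ and $(F_i)_{-j\le i\le j+1}$, because every other $F_i$ is the left subtree of $F_i'$. Summing over $G^j$, then over $(F_i)_{-j\le i\le j+1}$ using \eqref{Eq:Kraft}, and then over $j$, we obtain
\begin{equation}\label{Eq:Good}
\Pi_n(G\text{ is not good}\,|\data)\le\sum_{j=0}^{J-1}e^{-\Delta_j}\le Je^{-D_0}.
\end{equation}

Let $j_n$ be the largest $j\ge0$ with $J^5e^{jd/\alpha}\le D_j$. Solving this inequality shows that, for $n$ large, $j_n$ exists, $j_n\le J-6$, and
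\begin{equation}\label{Eq:jn}
n^{-\frac{\alpha}{\alpha+d}}\le e^{-j_n}\lesssim\eta_n.
\end{equation}
For $j\le j_n+5$ we have $\Delta_j\lesssim D_j$. As $J\to\infty$, every good gate then satisfies
\begin{equation}\label{Eq:GoodGate}
K_j(G)\le D_j,\qquad m_j(G)\lesssim D_j,\qquad0\le j\le j_n+5.
\end{equation}

\paragraph{Step 4: the posterior of the experts.} Fix $i$ and a Borel set $A$, and let
$$
V_{i,A}(w):=N_i\int_A(\Phi_i\circ w-\Phi_i\circ f_0)^2\,d\mu.
$$
Apply Lemma \ref{Lem:Experts}(b) with $N=N_i$ and $\tau=C_1+6$. Take a set $\Ccal$ with $\Lambda'(\Ccal)>0$ and any $w_\Ccal\in\Ccal$. Successive conditioning gives
$$
\int_\Ccal\Lcal_{i,A}\,d\Lambda'=\Lambda'(\Ccal)\prod_{k:X_k\in A}\frac{p_{b_k(X_k)}(Y_k)}{p_{\Phi_i(f_0(X_k))}(Y_k)}.
$$
Here $b_k(x)$ is the mean of $\Phi_i(w(x))$ under the normalised restriction of $\Lambda'$ to $\Ccal$, updated by those of the first $k-1$ observations that fall in $A$. Thus $b_k$ takes values in $I_i$, and $\|b_k-\Phi_i\circ w_\Ccal\|_\infty^2\le C_\tau D_i/N_i$.

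Set the $k$th factor to one if $X_k\notin A$. By \eqref{Eq:Proj} and \eqref{Eq:Window}, the conditional mean of its square root, given the earlier observations, is at most
$$
1-ce^{|i|}\int_A(b_k-\Phi_i\circ f_0)^2d\mu
\le1-\frac cn\Big(\frac12V_{i,A}(w_\Ccal)-C_\tau D_i\Big).
$$
Hence
$$
E\Big(\int_\Ccal\Lcal_{i,A}\,d\Lambda'\Big)^{1/2}\le\Lambda'(\Ccal)^{1/2}\exp\Big(-\frac c2V_{i,A}(w_\Ccal)+cC_\tau D_i\Big).
$$
Sum this over the sets $\Ccal$ that meet $\{V_{i,A}>C_3D_i\}$, choosing $w_\Ccal$ in the intersection. Use subadditivity of the square root and $E\int\Lcal_{i,A}\,d\Lambda''\le e^{-\tau D_i}$. For $C_3$ large, this gives
$$
E\Big(\int_{\{V_{i,A}>C_3D_i\}}\Lcal_{i,A}\,d\Lambda_{N_i}\Big)^{1/2}\le2e^{-\tau D_i/2}.
$$
So the integral exceeds $e^{-(C_1+2)D_i}$ with probability at most $2e^{-2D_i}$.

By \eqref{Eq:Kraft}, at most $e^{D_i}$ pairs of formulas have $K(F)+K(F')\le D_i$. For the corresponding sets $A=S(F)\setminus S(F')$, \eqref{Eq:R} gives $R_i(A)\ge e^{-(C_1+1)D_i}$. Outside a further event of probability $O(Je^{-D_0})$, we therefore have, for all $i$ and all such $A$,
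$$
R_i(A)^{-1}\int_{\{V_{i,A}>C_3D_i\}}\Lcal_{i,A}\,d\Lambda_{N_i}\le e^{-D_i}.
$$
For $A=A_i$, the left side is the posterior probability, given $G$, that $V_{i,A_i}(w_i)>C_3D_i$. By \eqref{Eq:GoodGate}, the bound applies whenever $G$ is good and $|i|\le j_n+5$.

Together with \eqref{Eq:Good}, this shows that outside a set of expected posterior probability $O(Jn^{-2}+Je^{-D_0})\le1/n$,
\begin{equation}\label{Eq:Final}
G\text{ is good,\qquad and\qquad}V_{i,A_i}(w_i)\le C_3D_i\ \text{ for }|i|\le j_n+5.
\end{equation}

\paragraph{Step 5: summing over the levels.} Assume \eqref{Eq:Final}, let $f$ be as in \eqref{Eq:Prior}, and let $0\le j\le j_n$. On $\Omega_j\cap A_i$ with $|i|\le j+5$, we have $h(f,f_0)\le2h(f,\Phi_i\circ f_0)+2q_j$. On $\Omega_j\cap\{\gamma\le-j-6\}$, we have $f\le\bar b\le f_0$, so $h(f,f_0)\le2f_0=q_j$. The case $\gamma\ge j+6$ is symmetric. By \eqref{Eq:Window} and \eqref{Eq:GoodGate},
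\begin{equation}\label{Eq:Levels}
n\int_{\Omega_j}h(f,f_0)\,d\mu\lesssim m_j(G)+\sum_{|i|\le j+5}V_{i,A_i}(w_i)\lesssim D_j.
\end{equation}

The sets $\Omega_j$ increase with $j$; put $\Omega_{-1}:=\emptyset$. Off $\Omega_j$, by \eqref{Eq:Ideal}, either $f,f_0\le H(-j)$ or $f,f_0\ge H(j)$. So both lie within $e^{-j}$ of the same endpoint of $[0,1]$. Now $(a-b)^2\le4\max(a,b)h(a,b)$, and likewise with $\max(1-a,1-b)$. Also $(\min(a,t)-\min(b,t))^2\le4t\,h(a,b)$. Hence, on $\Omega_j\setminus\Omega_{j-1}$,
$$
(\min(f,t)-\min(f_0,t))^2\lesssim\min(t,e^{-j})\,h(f,f_0).
$$
Using \eqref{Eq:Levels} and \eqref{Eq:jn},
\begin{align*}
\|\min(f,t)-\min(f_0,t)\|^2_{L^2(\mu)}
&\lesssim\frac1n\sum_{j=0}^{j_n}\min(t,e^{-j})(ne^j)^{\frac d{2\alpha+d}}+e^{-2j_n}\\
&\lesssim(t/n)^{\frac{2\alpha}{2\alpha+d}}+\eta_n^2,
\end{align*}
since the terms decay geometrically on both sides of $j=\log(1/t)$. The same argument applies to $1-f$ and $1-f_0$.

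Finally, the first inequality in \eqref{Eq:jn} is equivalent to $D_{j_n}/n\le e^{-j_n}$, so
$$
\int h(f,f_0)\,d\mu\lesssim D_{j_n}/n+e^{-j_n}\lesssim\eta_n.
$$
This proves Theorem \ref{Theo:Fine}. Taking $t=1$ and noting that $\eta_n=o(n^{-\alpha/(2\alpha+d)})$ proves Theorem \ref{Theo:Main}.\qed

\subsection{Proof of Corollary \ref{Cor:Mean}}

By Jensen's inequality, $\|\bar f_n-f_0\|^2_{L^2(\mu)}$ is at most the posterior mean of $\|f-f_0\|^2_{L^2(\mu)}$. As $|f-f_0|\le1$, Theorem \ref{Theo:Main} bounds the expectation of the latter by $M^2n^{-2\alpha/(2\alpha+d)}+1/n$.\qed

\subsection{Proof of Proposition \ref{Prop:Lower}}

As in \cite{C08}, we show that the functions close to $f_0$ have too little prior mass. Let $\Lambda$ be the law of $W_{n,\alpha}$, and put $\varepsilon_n:=n^{-\alpha/(2\alpha+d)}$ and $D:=n\varepsilon_n^2$. Let $\rho$ be a power of $1/2$ with $\rho\simeq\varepsilon_n^{2/(\alpha+1)}$, so that $n\rho^2\simeq D\rho^{1-\alpha}\ge D$. We use $\sigma_l$, $L$ and $\Ccal_0$ from the proof of Lemma \ref{Lem:Experts}, with $N=n$, $s=\alpha$ and $L=L_\alpha$.

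\paragraph{The marginal likelihood.} Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Set $f^*(x):=f_0(x)+\rho\chi(x_1/\rho)$ and $w^*:=H^{-1}\circ f^*$. Then $\|w^*\|_\infty\lesssim\log(1/\rho)$, and $|\partial_1^kw^*|\lesssim(x_1+\rho)^{-k}$ for $1\le k\le\kappa$.

For each integer $m\ge0$, there are $O(2^{l(d-1)})$ wavelets of level $l$ whose support lies at distance in $[m2^{-l},(m+1)2^{-l})$ from the face $\{x_1=0\}$. For these, the vanishing moments give
$$
2^{ld/2}|w^*_{lr}|\lesssim\min\big\{(m+2^l\rho)^{-\kappa},\ \log(2+2^{-l}/\rho)\big\}.
$$
So level $l$ contributes $O(2^{l(\alpha-1)}(2^l\rho)^{1-\kappa})$ to $\|w^*\|_{B^\alpha_{11}}$ if $2^l\rho\ge1$, and $O(2^{l(\alpha-1)}\log(2+2^{-l}/\rho))$ otherwise. The levels without vanishing moments contribute $O(\log(1/\rho))$. As $1<\alpha<\kappa$, we get $\|w^*\|_{B^\alpha_{11}}\lesssim\rho^{1-\alpha}$.

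The log-likelihood $\log L_n(H\circ(w^*+u))$ is at least $\log L_n(f^*)-n\|u\|_\infty^2/8$ plus a linear function of $u$. The set $\Ccal_0$ is symmetric up to a null set, and $\|u\|_\infty\lesssim\varepsilon_n$ on it. Translating the Laplace densities by $w^*$, and using Jensen's inequality and \eqref{Eq:Cells},
$$
\int L_n(H\circ w)\,d\Lambda(w)\ge e^{-D\|w^*\|_{B^\alpha_{11}}}\Lambda(\Ccal_0)e^{-CD}L_n(f^*)\ge e^{-Cn\rho^2}L_n(f^*).
$$
Moreover $\log(p_{f_0}/p_{f^*})\le4\rho1_{\{x_1\le2\rho\}}$. With probability tending to one, at most $4n\rho$ covariates have $x_1\le2\rho$, and then
\begin{equation}\label{Eq:Evidence}
\int L_n(H\circ w)\,d\Lambda(w)\ge e^{-Cn\rho^2}L_n(f_0).
\end{equation}

\paragraph{Regularity of posterior draws.} Obtain $\tilde w$ from $w$ by soft-thresholding the level-$l$ coefficients at $2d(l-L)_+\sigma_l$. Then $\|w-\tilde w\|_\infty\lesssim\varepsilon_n$. A standard Laplace variable $Z$ has $Ee^{(|Z|-\theta)_+/2}=1+e^{-\theta}$ for $\theta\ge0$, so
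$$
\int e^{D\|\tilde w\|_{B^\alpha_{11}}/2}\,d\Lambda(w)\le\exp\Big(C\sum_l2^{ld}e^{-2d(l-L)_+}\Big)\le e^{CD}.
$$
Hence $\Lambda(\|\tilde w\|_{B^\alpha_{11}}>C_4\rho^{1-\alpha})\le e^{-(cC_4-C)n\rho^2}$. For $C_4$ large, \eqref{Eq:Evidence} and Fubini's theorem show that the expected posterior probability of this set tends to zero.

\paragraph{Regular logits are far from the truth.} Let $\|\tilde w\|_{B^\alpha_{11}}\le C_4\rho^{1-\alpha}$ and $f=H\circ w$. There are $\rho^{1-d}$ dyadic cubes of side $\rho$ adjacent to the face $\{x_1=0\}$. By \eqref{Eq:Osc}, at least half of them satisfy $\omega_Q(w)\le C$. We claim that $\int_Q(f-f_0)^2\gtrsim\rho^{d+2}$ for each of these.

We may assume that the integral is at most $\rho^{d+2}/256$. On half of $Q$ we have $f_0\in[\rho/4,\rho/2]$. By Chebyshev's inequality, $f\in[\rho/8,\rho]$ on at least a quarter of $Q$, and there $|w-\log\rho|\le C$. By the Remez inequality \cite{BG73}, the supremum of a polynomial of degree less than $\kappa$ over $Q$, in absolute value, is at most a constant times its supremum over any subset of measure $|Q|/4$. Since $\omega_Q(w)\le C$, it follows that $|w-\log\rho|\le C$ on all of $Q$. Thus $f\ge c\rho$ on $Q$ for some $c\le1$, and $f-f_0\ge c\rho/2$ on $Q\cap\{x_1\le c\rho\}$. This proves the claim.

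Summing over the cubes gives $\|f-f_0\|_2\gtrsim\rho^{3/2}\simeq\varepsilon_n^{3/(\alpha+1)}$.\qed

\end{document}
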